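\documentclass[11pt]{amsart}
\usepackage{enumerate,amsmath,amssymb,amsfonts,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Almost sure convergence under monotone correlations and arbitrary variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $R(m,n)=a_ma_n\rho(m,n)$, where the $a_n>0$ are arbitrary and $\rho\ge 0$ is nonincreasing away from the diagonal. We find a necessary and sufficient condition, computed by a greedy recursion, for $\sum X_n$ to converge almost surely for all centered sequences with covariances bounded above by $R$. If $R$ is positive semidefinite, the same condition is necessary and sufficient for the class with covariance exactly $R$. This extends Paszkiewicz's characterization of convergent orthogonal series to long-range dependence. For the class defined by the upper bound, we also characterize the nondecreasing unbounded normalizations for which the strong law of large numbers holds. Both results follow from a formula, exact up to a universal factor, for the largest possible $L^2$ norm of the maximal partial sum.
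\end{abstract}

\maketitle

\section{Introduction and main theorems}

Consider real random variables $X_1,X_2,\ldots$ with mean zero and finite variance, and put $S_n=X_1+\cdots+X_n$, $S_0=0$. We call a symmetric kernel $\rho:\mathbb{N}^2\rightarrow[0,\infty)$ \emph{monotone} if
\[
\rho(m',n')\le\rho(m,n)\qquad{\rm whenever}\quad m'\le m\le n\le n'\ .
\]
Fix such a kernel, with positive diagonal, and arbitrary numbers $a_n>0$. Let $R(m,n)=a_ma_n\rho(m,n)$. The sequence $(X_n)$ is \emph{admissible} if
\[
\forall (m,n)\in\mathbb{N}^2,\ \ \E X_mX_n\le R(m,n)\ .
\]

For a segment $I=\{s,\ldots,t\}\subset\mathbb{N}_0$, let
\[
d(I)=\Big(\sum_{s<m,n\le t}R(m,n)\Big)^{1/2}\ ,\qquad Z_I=\max_{n\in I}|S_n-S_s|\ .
\]
We define a number $M(I)$ recursively. If $I$ is a single point, $M(I)=0$. Otherwise, cut $I$ from left to right into disjoint segments $I_1,\ldots,I_r$, each as long as possible subject to $d(I_j)\le d(I)/2$, and set
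\begin{equation}\label{MEq}
M(I)^2=\sum_{j=1}^r\big(d(I)+M(I_j)\big)^2\ .
\end{equation}
We write $M_n=M(\{0,\ldots,n\})$.

\begin{Theorem}\label{seriesThm}
The following are equivalent.
\begin{enumerate}[(i)]
\item The series $\sum X_n$ converges almost surely for every admissible sequence.
\item $\sup_n M_n<\infty$.
\end{enumerate}
If $R$ is positive semidefinite, they are also equivalent to:
\begin{enumerate}
\item[(iii)] The series $\sum X_n$ converges almost surely for every sequence with covariance exactly $R$.
\end{enumerate}
When (ii) fails, the counterexamples can be chosen with nonnegative covariances and with $\sup_n|S_n|=\infty$ almost surely.
\end{Theorem}

\begin{Theorem}\label{SLLNThm}
Let $0<b_1\le b_2\le\cdots$ tend to infinity. Then $S_n/b_n\rightarrow 0$ almost surely for every admissible sequence if and only if
\begin{equation}\label{testEq}
\sum_{n\ge 1}M_n^2\left(\frac{1}{b_n^2}-\frac{1}{b_{n+1}^2}\right)<\infty\ .
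\end{equation}
When (\ref{testEq}) fails, some admissible sequence with nonnegative covariances has $\sup_n|S_n|/b_n=\infty$ almost surely. If $\rho(m,n)=(1+|m-n|)^{-\gamma}$ with $\gamma>0$, this sequence can be chosen with covariance exactly $R$.
\end{Theorem}

Both theorems rest on a finite statement.

\begin{Theorem}\label{maxThm}
There is a universal constant $c_0>0$ with the following property. For every segment $I=\{s,\ldots,t\}$, every admissible sequence satisfies $\|Z_I\|_2\le 2M(I)$, while some centered vector $(X_n)_{s<n\le t}$ satisfies
\[
0\le\E X_mX_n\le R(m,n)\qquad{\rm and}\qquad Z_I\ge c_0M(I)\ \ {\rm a.s.}
\]
If $R$ is positive semidefinite, this vector can be chosen with covariance exactly $R$.
\end{Theorem}

No rate of decay is required of $\rho$, and no regularity of the variances. One may take $\rho(m,n)=\Phi(|t_m-t_n|)$, for any nonincreasing $\Phi\ge 0$ with $\Phi(0)>0$ and any increasing times $t_n$. Raising the diagonal preserves monotonicity. So one may also combine a bound $\Phi(|m-n|)$ on the covariances with any bounds $v_n\ge\Phi(0)$ on the variances.

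Our starting point is the note of Abdesselam~\cite{Abdesselam}. It treats constant $a_n$ and $\rho(m,n)=(1+|m-n|)^{-\gamma}$, and obtains a rate in the strong law of Lyons~\cite{Lyons} by splitting partial sums greedily into dyadic blocks. The theorems above show that a greedy splitting loses only a constant factor, once the blocks are adapted to $R$.

There are many sufficient conditions for convergence and for the strong law with correlated terms of unequal variances, see~\cite{Gaposhkin,Moricz,Lyons,HuRV,Sung,Korchevsky,Mukeru}. They typically ask for the convergence of a weighted sum of variances and covariances, as in the Rademacher--Menshov theorem. Some such conditions are optimal among those of their form~\cite{Tandori,Gaposhkin}, and Lee~\cite{Lee} recently found the exact universal normalizations in the G\'al--Koksma lemma. Deciding the question for each individual sequence of variances is harder. For orthogonal series it remained open until the work of Paszkiewicz~\cite{Paszkiewicz}, who gave an explicit criterion as well as one in terms of majorizing measures. A shorter proof is due to Bednorz~\cite{Bednorz}. Their setting is the case of diagonal $\rho$ in Theorem~\ref{seriesThm}. When $\rho$ has unit diagonal and bounded row sums, $d$ is comparable to its orthogonal counterpart, and (i) reduces to that case. We know of no earlier characterization under long-range dependence, or for a general prescribed monotone correlation.

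The results have two limits. First, (\ref{testEq}) is not always necessary when the covariance is prescribed exactly. If $R\equiv 1$ then $S_n=nX_1$, so $b_n=n\sqrt{\log(n+1)}$ works although (\ref{testEq}) fails. Second, the last assertion of Theorem~\ref{maxThm} is false for general nonnegative covariances, as shown in Section~\ref{exSec}.

The upper bound is a large versus small field argument in the manner of~\cite{Abdesselam}, except that large fields are summed instead of being excluded. It is also a form of chaining with a majorizing measure~\cite{Talagrand}. The passage from a maximal inequality to a strong law is as in~\cite{FazekasK}. The main work is the lower bound, which we reduce to estimating a trace norm. Operator ideals were brought into the theory of orthogonal series in~\cite{KwapienP,Bennett}, and counting singular values by means of disjoint intervals is familiar for Volterra operators~\cite{EdmundsEH}. The difficulty here is that disjoint blocks can be almost perfectly correlated. Lemma~\ref{orthLem} shows that a single linear constraint per block restores almost orthogonality, for every monotone kernel. Lemma~\ref{traceLem} shows that enough blocks can afford this constraint.

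\section{Proof of the theorems}

For Theorem~\ref{maxThm} we may relabel the segment as $I_0=\{0,\ldots,N\}$, with $N\ge 1$. Write $M=M(I_0)$ and $Z=Z_{I_0}$. The recursion (\ref{MEq}) produces a tree of segments with root $I_0$, whose leaves are the single points. Its vertices other than the root will be called \emph{cells}, and $\hat I$ is the parent of the cell $I$. By (\ref{MEq}), the rule
\[
\mu(I_0)=1\ ,\qquad \mu(I)=\mu(\hat I)\,\frac{(d(\hat I)+M(I))^2}{M(\hat I)^2}
\]
defines a probability measure on $I_0$ which charges every point. Put $c_I=d(\hat I)/\sqrt{\mu(I)}$. Then $c_I=M(\hat I)/\sqrt{\mu(\hat I)}-M(I)/\sqrt{\mu(I)}$. Telescoping along a branch, and then integrating against $\mu$, we get
\begin{equation}\label{branchEq}
\forall t\in I_0,\ \ \sum_{I\ni t}c_I=M\ ,\qquad\qquad \sum_I d(\hat I)\sqrt{\mu(I)}=M\ ,
\end{equation}
where the sums run over cells.

\begin{Lemma}\label{upperLem}
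If $\E(S_t-S_s)^2\le d(\{s,\ldots,t\})^2$ for all $s<t$ in $I_0$, then $\|Z\|_2\le 2M$. This holds for any symmetric $R\ge 0$ with positive diagonal.
\end{Lemma}

\noindent{\bf Proof:}
Let $Y_I=S_{\min I}-S_{\min\hat I}$, so that $S_t=\sum_{I\ni t}Y_I$ and $\E Y_I^2\le d(\hat I)^2$. By (\ref{branchEq}), the variable $V=\sum_I Y_I^2/c_I$ has mean at most $M$. Given $\lambda>0$, call $I$ good if $|Y_I|\le\lambda c_I$, and bad otherwise. The good cells contribute at most $\lambda M$ to $|S_t|$. A bad cell has $|Y_I|\le Y_I^2/(\lambda c_I)$. Hence $Z\le\lambda M+V/\lambda$ for all $\lambda>0$, which gives $Z^2\le 4MV$. \qed

\medskip
The lower bound uses two facts about monotone kernels on $\{1,\ldots,N\}$. We write
\[
\langle c,c'\rangle_\rho=\sum_{i,j}c(i)c'(j)\rho(i,j)\ .
\]

\begin{Lemma}\label{minorLem}
There is a positive semidefinite monotone kernel $\tilde\rho\le\rho$ such that $\langle c,c\rangle_\rho\le 3\langle c,c\rangle_{\tilde\rho}$ for all $c\ge 0$.
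\end{Lemma}

\noindent{\bf Proof:}
For $\lambda>0$, cut $\{n\ |\ \rho(n,n)>\lambda\}$ from left to right into segments $K$, each as long as possible subject to $\rho(\min K,\max K)>\lambda$. Let $\tilde\rho(i,j)$ be the Lebesgue measure of the set of $\lambda$ for which $i$ and $j$ lie in the same $K$. This kernel is monotone, positive semidefinite and at most $\rho$.

If $i\le j$ and $\rho(i,j)>\lambda$, then $i$ and $j$ lie in the same segment or in consecutive ones, because a segment strictly between them could have been extended. Therefore
\[
\sum_{i,j}c(i)c(j){\bf 1}\{\rho(i,j)>\lambda\}\le 3\sum_K\Big(\sum_{i\in K}c(i)\Big)^2\ ,
\]
and we integrate over $\lambda$. \qed

\begin{Lemma}\label{orthLem}
Let $\rho$ be any monotone kernel. Let $c_1,\ldots,c_n$ be real vectors supported in disjoint segments $G_1,\ldots,G_n$, with $\sum_i c_k(i)=0$ for every $k$. Then
\[
\Big\langle\sum_k c_k,\sum_k c_k\Big\rangle_\rho\le 3\sum_k\langle|c_k|,|c_k|\rangle_\rho\ .
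\]
\end{Lemma}

\noindent{\bf Proof:}
Both sides are linear in $\rho=\int_0^\infty{\bf 1}\{\rho>\lambda\}\,d\lambda$, so we may assume that $\rho$ takes only the values $0$ and $1$. Number the segments from left to right and set
\[
P_k=\{i\in G_k\ |\ \rho(i,\max G_k)=1\}\ ,\qquad Q_k=\{j\in G_k\ |\ \rho(\min G_k,j)=1\}\ .
\]
Let $p_k$ and $q_k$ be the sums of $|c_k|$ over $P_k$ and $Q_k$. By monotonicity, $\rho=1$ on $P_k\times P_k$ and on $Q_k\times Q_k$. Hence $p_k^2$ and $q_k^2$ are at most $\langle|c_k|,|c_k|\rangle_\rho$.

Let $k<l$. If $i\in G_k$, $j\in G_l$ and $\rho(i,j)=1$, then $i\in P_k$ and $j\in Q_l$. Thus $|\sum_jc_l(j)\rho(i,j)|\le q_l$ for $i\in G_k$, and this sum vanishes if $\rho(i,\cdot)$ is constant on $G_l$. Let $p_{kl}$ be the sum of $|c_k(i)|$ over those $i\in G_k$ for which $\rho(i,\cdot)$ is not constant on $G_l$. To the right of $i$, the function $\rho(i,\cdot)$ changes value at most once. Consequently
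\[
|\langle c_k,c_l\rangle_\rho|\le p_{kl}\,q_l\ ,\qquad \sum_{l>k}p_{kl}\le p_k\ .
\]
Exchanging left and right gives numbers $q_{kl}\ge 0$ with $|\langle c_k,c_l\rangle_\rho|\le p_k\,q_{kl}$ and $\sum_{k<l}q_{kl}\le q_l$ for each $l$. The geometric mean of the two bounds yields
\[
2|\langle c_k,c_l\rangle_\rho|\le p_{kl}\,p_k+q_{kl}\,q_l\ .
\]
So the off-diagonal terms add up to at most $\sum_k(p_k^2+q_k^2)$, and the lemma follows. \qed

\medskip
For the next three lemmas, fix a positive semidefinite monotone kernel $\rho'$ on $\{1,\ldots,N\}$. Choose $x_1,\ldots,x_N\in\mathbb{R}^N$ with $\langle x_m,x_n\rangle=a_ma_n\rho'(m,n)$. Given points $0<u_1<\cdots<u_N<1$ and a function $f$ on $[0,1]$, let
\[
Tf=\sum_{n=1}^N f(u_n)\,x_n\ .
\]
For a half-open dyadic interval $J\subset[0,1)$, put
\[
\sigma(J)=\|T{\bf 1}_J\|\ ,\qquad w(J)=|J|^{1/2}\sigma(J)\ ,\qquad{\rm and\ let}\qquad F(u)=\sum_J w(J)\ .
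\]
This sum is finite, since the intervals of length $2^{-k}$ contribute at most $2^{-k/2}\sum_n\|x_n\|$. All the products $\langle x_m,x_n\rangle$ are nonnegative. Therefore $|f|\le g$ implies $\|Tf\|\le\|Tg\|$, and $\sigma^2$ is superadditive on disjoint intervals.

\begin{Lemma}\label{compLem}
Suppose that, for some $\kappa>0$,
\begin{equation}\label{kappaEq}
d(\{s,\ldots,t\})\le\kappa\,\|x_{s+1}+\cdots+x_t\|\qquad{\rm for\ all}\quad 0\le s<t\le N\ .
\end{equation}
Then the points $u_n=\mu(\{0,\ldots,n-1\})$ satisfy $M\le 144\,\kappa F(u)$.
\end{Lemma}

\noindent{\bf Proof:}
Put $u_0=0$ and $u_{N+1}=1$. For a cell $I$, let $I^*=\{s,\ldots,t\}$ be its union with the next sibling, or with the previous one if $I$ is the last. The cutting was greedy, so $d(I^*)>d(\hat I)/2$. The interval $\Lambda_I=[u_s,u_{t+1})$ has length $\mu(I^*)$ and contains $u_{s+1},\ldots,u_t$. It meets at most two dyadic intervals $J$ with $\mu(I^*)\le|J|<2\mu(I^*)$. By (\ref{kappaEq}) and the triangle inequality, one of them, say $J(I)$, satisfies
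\[
d(\hat I)\le 4\kappa\,\sigma(J(I))\ .
\]

Fix $J$ and $y>0$, and consider the cells with $J(I)=J$ and $y/2<d(\hat I)\le y$. Their parents are equal or disjoint, because $d$ is at least halved from parent to child. So no point belongs to more than three of their intervals $\Lambda_I$. These intervals have length greater than $|J|/2$ and lie in the concentric triple of $J$. There are thus at most $18$ such cells. Taking $y=2^{-j}\,4\kappa\sigma(J)$ for $j\ge 0$, we obtain
\[
\sum_{I:\,J(I)=J}d(\hat I)\le 144\,\kappa\,\sigma(J)\ .
\]
Since $\mu(I)\le|J(I)|$, the second identity in (\ref{branchEq}) completes the proof. \qed

\medskip
Let $\mathcal{H}$ be the Hilbert space of absolutely continuous functions on $[0,1]$ with $f(1)=0$ and $f'\in L^2$, normed by $\|f'\|_2$. Let $\|T\|_1$ be the sum of the singular values of $T:\mathcal{H}\rightarrow\mathbb{R}^N$, and let $D=\|x_1+\cdots+x_N\|$.

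\begin{Lemma}\label{traceLem}
For any choice of the points $u_n$, we have $F(u)\le 16D+2^{32}\|T\|_1$.
\end{Lemma}

\noindent{\bf Proof:}
\emph{Step 1: selecting intervals.} Divide a dyadic interval $J$ into $256$ equal parts $J_1,\ldots,J_{256}$, from left to right, and let $w^*(J)=\sum_jw(J_j)$. The Cauchy--Schwarz inequality and the superadditivity of $\sigma^2$ give $w^*(J)\le w(J)$. For the same reason, each generation of dyadic intervals contributes at most $D$ to $F=F(u)$. Hence $\sum_Jw^*(J)\ge F-8D$. Call $J$ \emph{rich} if $w^*(J)>w(J)/2$. Then $F-8D\le\frac12F+\frac12\sum_{J\,{\rm rich}}w(J)$, that is,
\begin{equation}\label{richEq}
F\le 16D+\sum_{J\ {\rm rich}}w(J)\ .
\end{equation}

\emph{Step 2: a test function on each rich interval.} Let $J$ be rich. Then $\sigma(J)>0$ and $\sum_j\sigma(J_j)>8\sigma(J)$. For $1\le j\le 255$, let $\tau_j$ be the symmetric tent function of height one over $J_j\cup J_{j+1}$, and let $\tau=\sum_j\tau_j\le{\bf 1}_J$. For $2\le j\le 255$ we have ${\bf 1}_{J_j}\le\tau_{j-1}+\tau_j$. Therefore
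\[
2\sum_j\|T\tau_j\|\ge\sum_{j=2}^{255}\sigma(J_j)>6\sigma(J)\ .
\]
In particular, the numbers $m_j=\sum_na_n\tau_j(u_n)\ge 0$ have a positive sum $m$. Since $\|T\tau\|\le\sigma(J)$,
\[
\sum_{j=1}^{255}\Big\|T\Big(\tau_j-\frac{m_j}{m}\,\tau\Big)\Big\|>2\sigma(J)\ .
\]
Choose $j$ giving the largest term, and put $g_J=(\tau_j-\frac{m_j}{m}\tau)/\sigma(J)$. As $\|\tau_j\|_{\mathcal H}^2=\|\tau\|_{\mathcal H}^2=512/|J|$, this function satisfies
\begin{equation}\label{testfnEq}
|g_J|\le\frac{{\bf 1}_J}{\sigma(J)}\ ,\qquad \sum_na_ng_J(u_n)=0\ ,\qquad \|Tg_J\|\ge 2^{-7}\ ,\qquad \|g_J\|_{\mathcal H}\le\frac{64}{w(J)}\ .
\end{equation}

\emph{Step 3: counting singular values.} For $\varepsilon>0$, let $\mathcal{R}_\varepsilon$ be the finite set of rich intervals with $\varepsilon<w(J)\le\sqrt2\,\varepsilon$. They are pairwise disjoint, since a proper dyadic subinterval $J'$ of $J$ has $w(J')\le w(J)/\sqrt2$. Define $U:\mathbb{R}^{\mathcal{R}_\varepsilon}\rightarrow\mathcal{H}$ by $U\alpha=\sum_J\alpha_Jg_J$. These $g_J$ are orthogonal in $\mathcal{H}$, so $\|U\|\le 64/\varepsilon$.

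Apply Lemma~\ref{orthLem} to $\rho'$ and the vectors $n\mapsto\alpha_Ja_ng_J(u_n)$. By the first two properties in (\ref{testfnEq}), it gives $\|TU\alpha\|^2\le 3\sum_J\alpha_J^2$. So each of the $|\mathcal{R}_\varepsilon|$ squared singular values of $TU$ is at most $3$. By the third property, their sum is at least $2^{-14}|\mathcal{R}_\varepsilon|$. It follows that at least $2^{-16}|\mathcal{R}_\varepsilon|$ singular values of $TU$ exceed $2^{-8}$.

Let $\nu(y)$ be the number of singular values of $T$ which exceed $y$. The bound on $\|U\|$ now shows that $|\mathcal{R}_\varepsilon|\le 2^{16}\nu(2^{-14}\varepsilon)$. Integration gives
\[
\Big(1-\frac{1}{\sqrt2}\Big)\sum_{J\ {\rm rich}}w(J)=\int_0^\infty|\mathcal{R}_\varepsilon|\,d\varepsilon\le 2^{30}\int_0^\infty\nu(y)\,dy=2^{30}\|T\|_1\ ,
\]
and we conclude by (\ref{richEq}). \qed

\begin{Lemma}\label{procLem}
For any choice of the points $u_n$, there is a centered vector $(X_1,\ldots,X_N)$ with $\E X_mX_n=a_ma_n\rho'(m,n)$ and $Z\ge 2^{-33}F(u)$ almost surely.
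\end{Lemma}

\noindent{\bf Proof:}
We may assume that the $x_n$ are not all zero. The singular value decomposition provides an orthonormal basis $(e_k)$ of $\mathbb{R}^N$ and orthonormal $f_1,\ldots,f_N\in\mathcal{H}$ with $\sum_k\langle Tf_k,e_k\rangle=\|T\|_1$. On $[0,1]$ with Lebesgue measure, define
\[
X_n=-\sum_k\langle x_n,e_k\rangle f_k'\ .
\]
Then $\E X_mX_n=\langle x_m,x_n\rangle$, and
\[
\int_0^1\sum_{n:\,u_n\le\omega}X_n(\omega)\,d\omega=\sum_{n,k}\langle x_n,e_k\rangle f_k(u_n)=\|T\|_1\ .
\]
For each $\omega$, the integrand is one of the partial sums. Hence $\|Z\|_2\ge\|T\|_1$. Also $\|Z\|_2\ge\|S_N\|_2=D$. By Lemma~\ref{traceLem}, the number $z=\|Z\|_2$ is at least $2^{-33}F(u)$.

Now pass to the probability measure with density $Z^2/z^2$, and replace $X_n$ by $zX_n/Z$. All the $X_n$ vanish where $Z=0$, so the second moments are unchanged. The new maximum equals $z$ almost surely. Multiplication by an independent random sign makes the vector centered. \qed

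\medskip
\noindent{\bf Proof of Theorem~\ref{maxThm}:}
Lemma~\ref{upperLem} gives the upper bound. Under (\ref{kappaEq}), Lemmas~\ref{compLem} and~\ref{procLem} give a centered vector with
\begin{equation}\label{lowerEq}
\E X_mX_n=a_ma_n\rho'(m,n)\ ,\qquad Z\ge 2^{-41}M/\kappa\ \ {\rm a.s.}
\end{equation}
If $R$ is positive semidefinite, take $\rho'=\rho$ and $\kappa=1$. Otherwise take $\rho'=\tilde\rho$ from Lemma~\ref{minorLem} and $\kappa=\sqrt3$. Thus $c_0=2^{-42}$ works. \qed

\medskip
We call the vectors of Theorem~\ref{maxThm} \emph{extremal}. Extended by zeros, they are admissible sequences.

\begin{Lemma}\label{addLem}
Let $t_0\le\cdots\le t_k$, $W_l=\{t_{l-1},\ldots,t_l\}$ and $I=\{t_0,\ldots,t_k\}$. Then
\[
\frac{c_0}{4}\Big(\sum_{l=1}^kM(W_l)^2\Big)^{1/2}\le M(I)\le\frac{2}{c_0}\sum_{l=1}^kM(W_l)\ .
\]
In particular, $M(I')\le 4M(I)/c_0$ for every segment $I'\subset I$.
\end{Lemma}

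\noindent{\bf Proof:}
For the right inequality, apply $Z_I\le\sum_lZ_{W_l}$ to an extremal vector for $I$. For the left one, discard the $W_l$ which are single points, and put $\Sigma^2=\sum_lM(W_l)^2$. Choose an index $l$ at random, with probability $p_l=M(W_l)^2/\Sigma^2$. Use $p_l^{-1/2}$ times an extremal vector for $W_l$, and set all other variables to zero. The resulting sequence is admissible, and $2Z_I\ge\max_lZ_{W_l}\ge c_0\Sigma$. Now use $\|Z_I\|_2\le 2M(I)$. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{seriesThm}:}
Assume (ii). By Lemma~\ref{addLem}, there cannot be infinitely many disjoint segments with $M$ bounded away from zero. So $\sup_{n\ge m}M(\{m,\ldots,n\})\rightarrow 0$ as $m\rightarrow\infty$. For an admissible sequence, Theorem~\ref{maxThm} and monotone convergence show that $\sup_{n,n'\ge m}|S_n-S_{n'}|\rightarrow 0$ in $L^2$. This supremum decreases with $m$, so it tends to zero almost surely. This proves (i), and hence (iii).

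If (ii) fails, choose $N_j$ with $c_0M_{N_j}\ge 2^j$, for $j\ge 1$. Let $X^{(j)}$ be an extremal vector for $\{0,\ldots,N_j\}$, extended by zeros. If $R$ is positive semidefinite, we instead extend it to a sequence with covariance $R$, as follows. Realize $R$ as the Gram matrix of vectors $x_n$ in a separable Hilbert space. The map $x_n\mapsto X_n^{(j)}$, $n\le N_j$, defines an isometry on the span of these vectors. Send an orthonormal basis of the orthogonal complement to new independent standard Gaussians.

Take the sequences $X^{(j)}$ and standard Gaussians $\xi_j$, all independent, and put
\[
X_n=\sum_{j\ge 1}2^{-j/2}\xi_jX_n^{(j)}\ .
\]
This sum converges in $L^2$ and almost surely. The covariance of $(X_n)$ is a convex combination of those of the $X^{(j)}$. It thus lies between $0$ and $R$, and equals $R$ in the positive semidefinite case. Conditionally on everything except $\xi_j$, some $S_n$ is Gaussian with standard deviation at least $2^{j/2}$. Hence $\mathbb{P}(\sup_n|S_n|\le L)\le L2^{-j/2}$ for all $L>0$ and all $j$. The partial sums are therefore almost surely unbounded. \qed

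\medskip
\noindent{\bf Proof of Theorem~\ref{SLLNThm}:}
Rescale so that $b_1>1$. Let $n(y)$ be the number of $n$ with $b_n\le y$. Put $n_k=n(2^k)$ and $W_k=\{n_{k-1},\ldots,n_k\}$. The series in (\ref{testEq}) equals $2\int_1^\infty M_{n(y)}^2\,y^{-3}dy$. By the last assertion of Lemma~\ref{addLem}, it converges if and only if $\sum_k4^{-k}M_{n_k}^2$ does. The same lemma gives
\[
\frac{c_0}{4}M(W_k)\le M_{n_k}\le\frac{2}{c_0}\sum_{l\le k}M(W_l)\ .
\]
Convolution with $(2^{-k})_{k\ge 0}$ is bounded on $\ell^2$, so (\ref{testEq}) is equivalent to
\begin{equation}\label{windowEq}
\sum_{k\ge 1}4^{-k}M(W_k)^2<\infty\ .
\end{equation}

Suppose (\ref{windowEq}) holds and $(X_n)$ is admissible. Then $\sum_k4^{-k}Z_{W_k}^2$ has finite mean, so $Z_{W_k}=o(2^k)$ almost surely. For $n_{k-1}<n\le n_k$ we have $b_n>2^{k-1}$ and $|S_n|\le\sum_{l\le k}Z_{W_l}=o(2^k)$. Thus $S_n/b_n\rightarrow 0$.

Suppose (\ref{windowEq}) fails. Choose $\lambda_k\rightarrow\infty$ so slowly that the numbers
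\[
p_k=\min\left(1,\ \lambda_k^{-2}4^{-k}M(W_k)^2\right)
\]
have infinite sum. On each nonempty block $B_k=\{n_{k-1}+1,\ldots,n_k\}$, use an extremal vector for $W_k$ multiplied by $p_k^{-1/2}{\bf 1}_{E_k}$. Here $\mathbb{P}(E_k)=p_k$, and all the vectors and events are independent. The covariances of this sequence lie between $0$ and $R$. By the second Borel--Cantelli lemma, infinitely many $E_k$ occur almost surely. On $E_k$ we have $Z_{W_k}\ge c_0\lambda_k2^k$, so some $1\le n\le n_k$ has $|S_n|\ge c_0\lambda_kb_n/2$. Hence $\sup_n|S_n|/b_n=\infty$.

It remains to obtain covariance exactly $R$ when $\rho(i,j)=\Phi(|i-j|)$ with $\Phi(h)=(1+h)^{-\gamma}$. Constants may now depend on $\gamma$. For $\ell\ge 1$, let
\[
\theta(\ell)=\Phi(\ell-1)-2\Phi(\ell)+\Phi(\ell+1)\ge\gamma(\gamma+1)(\ell+2)^{-\gamma-2}\ .
\]
Summing twice gives $\Phi(h)=\sum_{\ell>h}(\ell-h)\theta(\ell)$. Equivalently,
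\[
\rho(i,j)=\sum_K\theta(|K|){\bf 1}_K(i){\bf 1}_K(j)\ ,
\]
where $K$ runs over the finite segments of $\mathbb{Z}$. Let $\rho'$ be the same sum restricted to those $K$ which lie in a single block $B_k$. Then $\rho'$ is monotone and vanishes between different blocks. Both $\rho'$ and $\rho-\rho'$ are positive semidefinite. We claim that
\begin{equation}\label{WhitneyEq}
\langle c,c\rangle_\rho\le C\langle c,c\rangle_{\rho'}\qquad\mbox{for every $c\ge 0$ supported in one block $B_k$.}
\end{equation}

Let $\delta(i)$ be the distance from $i$ to $\mathbb{Z}\setminus B_k$. For $l\ge 0$, the set $\{i\ |\ 2^l\le\delta(i)<2^{l+1}\}$ consists of at most two segments $Q$, which we say have level $l$. Each has at most $2^{l+1}$ points. If $i\le j$ lie in $Q$ and $h=j-i$, then $\{i-s,\ldots,j+t\}\subset B_k$ for all integers $0\le s,t\le h/2$. These are at least $(h+1)^2/4$ segments, each with at most $2h+1$ points. So $\rho\le C\rho'$ on $Q\times Q$.

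Write $c_Q=c{\bf 1}_Q$ and $\|c_Q\|^2=\langle c_Q,c_Q\rangle_\rho$. If $Q$ and $Q'$ have levels $l\le l'$, then
\[
\langle c_Q,c_{Q'}\rangle_\rho\le 4^\gamma\,2^{-\gamma(l'-l)/2}\|c_Q\|\,\|c_{Q'}\|\ .
\]
For $l'\le l+1$ this follows from the Cauchy--Schwarz inequality. For $l'\ge l+2$, the two segments are at distance at least $2^{l'-1}$, and we use $\|c_Q\|^2\ge 2^{-(l+1)\gamma}(\sum_{i\in Q}c(i))^2$ together with its analogue for $Q'$. Summing over pairs gives $\langle c,c\rangle_\rho\le C\sum_Q\|c_Q\|^2$, and (\ref{WhitneyEq}) follows.

Thus (\ref{kappaEq}) holds on every $W_k$, with $\kappa$ independent of $k$. Repeat the construction above with the vectors (\ref{lowerEq}). We get a sequence $(X_n')$ with covariance $a_ma_n\rho'(m,n)$ and $\sup_n|S_n'|/b_n=\infty$ almost surely. Let $(X_n'')$ be centered Gaussian with covariance $a_ma_n(\rho-\rho')(m,n)$, and let $\xi$ be a standard Gaussian, all three being independent. Then $X_n=\xi X_n'+X_n''$ has covariance $R$. Given $X'$ and $X''$, at most one value of $\xi$ makes $S_n/b_n$ bounded. So $\sup_n|S_n|/b_n=\infty$ almost surely. \qed

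\section{Two examples}\label{exSec}

If $\rho$ is positive semidefinite, Lemmas~\ref{upperLem}, \ref{compLem} and~\ref{procLem} with $\rho'=\rho$ show that $M_N\asymp\sup_uF(u)$, with universal constants. This is convenient for computation. Suppose that moreover $a_n=1$ and $\rho$ depends only on $|m-n|$. Then $d_n=d(\{0,\ldots,n\})$ is nondecreasing and subadditive, and for $N=2^L$,
\begin{equation}\label{homEq}
M_N\asymp\sum_{k=0}^L2^{k/2}\,d_{2^{L-k}}\ .
\end{equation}
Indeed, the points $u_n=(n-\frac12)/N$ give the lower bound. For arbitrary points, the inequality $d_n\le(n/m+1)d_m$ shows that generation $k\le L$ contributes at most $2\cdot 2^{k/2}d_{2^{L-k}}$ to $F(u)$. Generation $k>L$ contributes at most $2^{-k/2}Nd_1$.

For the power law of~\cite{Abdesselam}, (\ref{homEq}) gives $M_N^2\asymp N\omega_\gamma(N)$ for $N\ge 2$, where
\[
\omega_{\gamma}(n)=\left\{
\begin{array}{cll}
(\log n)^2 & {\rm if} & \gamma>1\ , \\
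(\log n)^3 & {\rm if} & \gamma=1\ , \\
n^{1-\gamma} & {\rm if} & \gamma<1\ .
\end{array}
\right.
\]
After summation by parts, (\ref{testEq}) becomes $\sum_n\omega_\gamma(n)/b_n^2<\infty$. For $\gamma>1$ this is the test found by Tandori~\cite{Tandori} for orthonormal sequences.

Finally, we show that monotonicity cannot be dropped from the last assertion of Theorem~\ref{maxThm}. Let $P=2^L$ and $N=LP$. Let $R(m,n)=1$ if $m\equiv n$ modulo $P$, and $R(m,n)=0$ otherwise. A sequence with this covariance repeats $P$ orthonormal variables periodically. By (\ref{homEq}) and Theorem~\ref{maxThm} for the identity kernel,
\[
\Big\|\max_{n\le N}|S_n|\Big\|_2\le L\|S_P\|_2+\Big\|\max_{n\le P}|S_n|\Big\|_2\le CL\sqrt P\ .
\]
On the other hand, every orthonormal sequence satisfies the hypothesis of Lemma~\ref{upperLem} for this $R$. Using an extremal one, we find $M_N\ge c\sqrt N\log N\ge c'L^{3/2}\sqrt P$, which is larger by an unbounded factor.

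\end{document}
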